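# How Many Folds Can the Cross-Validation Standard Error Afford? A Worst-Case Cube-Root Law for Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one standard error rule treats the $K$ fold errors of cross-validation (CV) as independent. Chen and Yang (2021) justified this for fixed $K$ when the regression estimator satisfies $\mathbb E\|\hat f-f\|_4^4=o(1/n)$. We keep their condition, let $K$ grow up to $n$, and study the ratio $R_n$ of the true variance of the CV error to the mean of the reported variance. There are three findings: 1. for arbitrary procedures, their theorem extends to $K=O(\sqrt n)$, and it has counterexamples whenever $K/\sqrt n\to\infty$; 2. under moment conditions, every penalized least squares estimator of effective dimension $d=o(\sqrt n)$, convex or not, satisfies $|R_n-1|\le C\sqrt{Kd^3}/n+o(1)$; 3. in the Gaussian linear model, best subset selection of $s\le p/2$ out of $p$ predictors attains this order with $d=s\log(ep/s)$, in the worst case over covariance matrices and $s$-sparse coefficients. Thus, within the range $d=o(\sqrt n)$, its leave-one-out standard error is uniformly valid if and only if $d=o(n^{1/3})$. In these least squares examples the missing variance comes from rare near ties between models, and the studentized CV error remains asymptotically normal.

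**Keywords:** cross-validation; standard error; leave-one-out; best subset selection; stability; lower bound

## 1. Background

The one standard error rule [1] picks the simplest candidate whose CV error is within one standard error of the smallest. Chen and Yang [2] asked whether this standard error estimates what it is meant to estimate. Their answer requires only that the estimator be accurate, so it covers discontinuous procedures such as subset selection. However, it holds the number of folds fixed. We determine how far it survives when that number grows.

### 1.1. The Standard Error Formula

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. with $Y_i=f(X_i)+\epsilon_i$. The error is independent of the predictors and has a fixed distribution with
$$\mathbb E\epsilon=0,\qquad \mathbb E\epsilon^2=\sigma^2,\qquad 0<v=\operatorname{Var}(\epsilon^2)<\infty .$$
The function $f$, the distribution $P_X$, the learning procedure and $K$ may all depend on $n$. We write $\|\cdot\|_q$ for the $L_q(P_X)$ norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

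Split the indices into folds $F_1,\dots,F_K$ of common size $n_0=n/K$, where $4\le K\le n$. Let $\hat f_{-k}$ be the estimator computed without $F_k$, and put
$$W_k=\sum_{i\in F_k}\big(Y_i-\hat f_{-k}(X_i)\big)^2,\qquad CV=\frac1K\sum_kW_k,\qquad SE^2=\frac{\sum_k(W_k-CV)^2}{K(K-1)} .$$

**Definition 1.** *The standard error formula is valid if*
$$R_n=\frac{\operatorname{Var}(CV)}{\mathbb E\,SE^2}\longrightarrow 1 .$$

For exchangeable fold errors with correlation $\rho$, we have $R_n-1=K\rho/(1-\rho)$. When $K$ is fixed, validity therefore means $\rho\to0$, which is the asymptotic relative unbiasedness of [2]. When $K$ grows, it means $K\rho\to0$.

Theorem 1 of [2] gives validity for fixed $K$ under the condition
$$r_n:=\big(\mathbb E\|\hat f_{-1}-f\|_4^4\big)^{1/2}=o(n^{-1/2}). \tag{1}$$
For a model of dimension $d$, this typically reads $d=o(\sqrt n)$.

### 1.2. Earlier Work

There is no universally unbiased estimator of the variance of $K$-fold CV [3]. Positive results for growing $K$ mostly assume that the procedure is stable [4–6], or verify stability under conditions such as smoothness and strong convexity [7]. Subset selection is a classical example of instability [8]. Bayle et al. [4] also give a criterion that does not use stability; here it essentially requires $Kr_n\to0$. For leave-one-out CV, even the parametric rate $r_n\asymp1/n$ fails this requirement.

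In classification, Kearns and Ron [9] bounded the leave-one-out error of empirical risk minimizers by comparing it with the training error. Nachum, Urbanke and Weinberger [10,11] showed that the mean squared error of CV can be inflated by a factor of order $\sqrt K$ for majority vote, and of order $K$ for specially designed learners. Du et al. [12] found the sharp worst-case factor over all learners. For choosing among given options with $K$ fixed, they obtained order $\sqrt K$ with one alternative and order $K$ with at most $e^{K/2}$ alternatives. These results do not determine which convergence rate makes the standard error formula valid. Applied to the excess loss, a factor of order $K$ leads back to the condition $Kr_n\to0$.

### 1.3. Goal of This Paper

We show that the condition $Kr_n\to0$ cannot be improved for arbitrary procedures, but that least squares allows many more folds. To our knowledge, both the resulting bound of order $\sqrt{Kd^3}/n$ and its sharpness are new.

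Section 2 treats arbitrary procedures. Section 3 states the main upper and lower bounds, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Theoretical Result for Arbitrary Procedures

### 2.1. How Many Folds Does the Rate Condition Allow?

**Theorem 1.**

*(i) Under (1),*
$$1-o(1)\le R_n\le(1+o(1))\big(1+4\sigma^2Kr_n/v\big).$$
*In particular, the standard error formula is valid if $K=O(\sqrt n)$.*

*(ii) If $K/\sqrt n\to\infty$, there is a permutation-symmetric procedure in the normal location model that satisfies (1) and for which $R_n\to\infty$ and $|CV-\mathbb E\,CV|/SE\to\infty$ in probability.*

Part (i) is close to the criterion of [4]. The example for part (ii) is a smooth regression analogue of the oscillating learners in [10]. We include this theorem as the benchmark for Section 3.

### 2.2. An Illustrative Example

Let $Y=\theta+\epsilon$ with $\epsilon\sim N(0,1)$. From a training set $I$, compute
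$$\hat\theta=\bar Y_I+a\cos\Big(n_0^{-1/2}\sum_{i\in I}Y_i\Big). \tag{2}$$
Then $r_n=O(a^2+1/n)$, so (1) holds when $a^2=o(n^{-1/2})$. If also $K\to\infty$, Appendix A.3 shows that
$$R_n=(1+o(1))\,(1+Ka^2/e). \tag{3}$$
For instance, with $K=n$ and $a=n^{-1/2}$, the estimator is root-$n$ consistent and yet $R_n\to1+1/e$.

## 3. Theoretical Results for Least Squares

### 3.1. Does Least Squares Allow More Folds?

Let $\mathcal G$ be a class of functions and $\operatorname{pen}$ a real-valued penalty on it. Both are nonrandom and may depend on $n$ and $K$. Neither needs to be convex. For an index set $I$, let
$$\hat f_I\in\operatorname*{argmin}_{g\in\mathcal G}\ \sum_{i\in I}\big(Y_i-g(X_i)\big)^2+\operatorname{pen}(g).$$
We assume that a minimizer exists and is chosen measurably from the observations in $I$. Write $\hat f$, $\hat f_{-j}$ and $\hat f_{-jk}$ for the fits that omit no fold, fold $j$, and folds $j$ and $k$. Only the $\hat f_{-j}$ enter the CV error; the others are auxiliary fits with the same penalty.

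Let
$$G=\sum_{i=1}^n\epsilon_i^2-\sum_{i=1}^n\big(Y_i-\hat f(X_i)\big)^2$$
be the amount by which the full fit beats the true function on the training data. We use two conditions.

**(C1)** For a fixed $\kappa$, we have $\|g-h\|_4\le\kappa\|g-h\|_2<\infty$ for all $g,h\in\mathcal G\cup\{f\}$.

**(C2)** We have $\mathbb E|G|\le d$. With $q=\lceil\log n\rceil$, we also have $\big(\mathbb E\|\hat f_I-f\|_2^{2q}\big)^{1/q}\le d/n$ whenever $I$ omits one or two folds.

We call $d=d_n$ an effective dimension. These conditions give $r_n\le\kappa^2d/n$, so (1) holds when $d=o(\sqrt n)$.

**Theorem 2.** *Assume (C1) and (C2) with $d=o(\sqrt n)$. The following statements hold, with $C$ depending only on $\kappa$ and the error distribution.*

*(i) The estimator is stable on average:*
$$\frac1{K(K-1)}\sum_{j\ne k}\mathbb E\|\hat f_{-j}-\hat f_{-jk}\|_2\le \frac{Cd}{\sqrt{nK}} .$$

*(ii) The variance ratio satisfies*
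$$|R_n-1|\le C\,\frac{\sqrt{Kd^3}}{n}+o(1).$$

*(iii) If $K\to\infty$, then $(CV-\mathbb E\,CV)/SE\to N(0,1)$ in distribution.*

**Remark 1.** Stability is a conclusion of the theorem. With $K=n$, part (i) says that deleting one observation moves the fit by $O(d/n)$ on average. This requires no curvature of the criterion, no uniqueness of the minimizer and no separation between competing models.

### 3.2. Is the Cube Root Sharp?

Consider the linear model
$$Y=X^\top\beta+\epsilon,\qquad X\sim N(0,\Sigma),\qquad \epsilon\sim N(0,1).$$
Here $\Sigma$ is a nonsingular $p\times p$ matrix, and $\beta$ has at most $s$ nonzero entries, where $1\le s\le p/2$. Best subset selection minimizes the residual sum of squares over all vectors with at most $s$ nonzero entries.

**Theorem 3.** *Let $d=s\log(ep/s)=o(\sqrt n)$. Best subset selection satisfies (1) uniformly in $(\Sigma,\beta)$. There are universal constants $c,C>0$ such that, for every sequence $4\le K\le n$,*
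$$c\,\frac{\sqrt{Kd^3}}{n}-o(1)\ \le\ \sup_{\Sigma,\beta}R_n-1\ \le\ C\,\frac{\sqrt{Kd^3}}{n}+o(1). \tag{4}$$
*Consequently, the standard error formula is valid uniformly in $(\Sigma,\beta)$ if and only if $Kd^3=o(n^2)$. For $s=1$, the lower bound already holds at $\Sigma=I_p$ and $\beta=0$.*

**Remark 2.** Take $K=n$. Choosing the best of $p$ independent noise predictors gives $R_n\to\infty$ when $n^{1/3}\ll\log p\ll\sqrt n$. With correlated predictors and $p=2s$, the same failure occurs when $n^{1/3}\ll p\ll\sqrt n$. In both cases the formula is valid for every fixed $K$ by [2]. The covariance matrix that we construct for $s\ge2$ is strongly collinear.

**Remark 3.** The following heuristic explains the exponent. Among $e^{cd}$ well-separated models, the two smallest residual sums of squares differ by about a constant. Deleting a fold changes their difference by about $\sqrt{d/K}$. So, for $K\ge d$, there is a probability of about $\sqrt{d/K}$ that a constant fraction of the folds reverse the choice.

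Each reversal selects the model that is worse on the deleted fold. The effects therefore add up, to about $\sqrt{Kd}$. This contributes $\sqrt{d/K}\cdot Kd$ to the variance of $\sum_kW_k$, which is otherwise of order $n$.

**Remark 4.** The upper bound also covers AIC and BIC with known error variance, applied to the models of size at most $s$. By Lemma B1, one replaces $d$ with $d+\operatorname{pen}(\beta)$, provided that this is $o(\sqrt n)$.

## 4. Conclusions

Table 1 collects the conditions for validity. For an arbitrary procedure, $d$ stands for $nr_n$. In the last two rows, no $o(\cdot)$ can be replaced by $O(\cdot)$, by (3) and (4).

**Table 1.** Conditions that guarantee $R_n\to1$.

| Number of folds | Arbitrary procedure | Least squares under (C1), (C2) |
|---|---|---|
| $K=O(\sqrt n)$ | $d=o(\sqrt n)$ | $d=o(\sqrt n)$ |
| $K/\sqrt n\to\infty$ | $d=o(n/K)$ | $d=o\big((n^2/K)^{1/3}\big)$ |
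| $K=n$ | $d=o(1)$ | $d=o(n^{1/3})$ |

For leave-one-out CV of best subset selection with $n^{1/3}\ll d\ll\sqrt n$, the two usual purposes of a standard error separate. Normal confidence intervals for $\mathbb E\,CV$ have the correct limiting coverage. Yet in the worst case, the ratio $\mathbb E\,SE/\sqrt{\operatorname{Var}(CV)}$, which is the measure used in the simulations of [2], tends to zero.

Our results concern a given procedure. They do not cover the standard error evaluated at a tuning parameter chosen from the same folds. We also leave open the exact order of $R_n-1$ for well-conditioned designs with growing $s$.

## Appendix A. Proofs of Theorems 1 and 2

### Appendix A.1. A Lemma

Put $\Delta_k=\hat f_{-k}-f$. Then $W_k=A_k-2T_k+Q_k$, where
$$A_k=\sum_{i\in F_k}\epsilon_i^2,\qquad T_k=\sum_{i\in F_k}\epsilon_i\Delta_k(X_i),\qquad Q_k=\sum_{i\in F_k}\Delta_k(X_i)^2 .$$
Let $A,T,Q$ be the respective sums over $k$. Given the data outside $F_k$, the variable $T_k$ has mean zero. Independence and Minkowski's inequality give
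$$\mathbb ET_k^2=n_0\sigma^2\,\mathbb E\|\Delta_k\|_2^2\le n_0\sigma^2r_n,\qquad \mathbb EQ_k^2\le n_0^2r_n^2,\qquad \mathbb EQ^2\le n^2r_n^2. \tag{A1}$$

**Lemma A1.** *Under (1), we have $K^2\,\mathbb E\,SE^2=(1+o(1))\,nv$ and*
$$R_n=(1+o(1))\Big(1+\frac{4\,\mathbb ET^2}{nv}\Big).$$

### Appendix A.2. Proof of Lemma A1

Centering is an orthogonal projection of $\mathbb R^K$, so
$$\Big|\Big(\sum_k(W_k-CV)^2\Big)^{1/2}-\Big(\sum_k(A_k-A/K)^2\Big)^{1/2}\Big|\le\Big(\sum_k(Q_k-2T_k)^2\Big)^{1/2}. \tag{A2}$$
By (A1), the right side has second moment $O(nr_n+n^2r_n^2)=o(n)$. Since $\mathbb E\sum_k(A_k-A/K)^2=(K-1)n_0v$, the first claim follows.

For $i\in F_k$ and $l\ne i$, we have $\mathbb E[\epsilon_l^2\epsilon_i\Delta_k(X_i)]=0$, because $\epsilon_i$ is independent of the other factors. Hence
$$|\operatorname{Cov}(A,T)|\le n\,|\mathbb E\epsilon^3|\sqrt{r_n}=o(n),$$
and $\operatorname{Var}(A-2T)=nv+4\mathbb ET^2+o(n)$. Adding $Q$ changes the standard deviation by at most $nr_n=o(\sqrt n)$. Therefore $K^2\operatorname{Var}(CV)=(1+o(1))(nv+4\mathbb ET^2)$. ∎

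### Appendix A.3. Proof of Theorem 1

By (A1) and Minkowski's inequality, $\mathbb ET^2\le Kn\sigma^2r_n$. Lemma A1 then gives part (i).

Now consider the procedure (2), with $K\to\infty$ and $a^2=o(n^{-1/2})$. Put
$$\zeta_k=n_0^{-1/2}\sum_{i\in F_k}\epsilon_i,\qquad \Theta=\frac{(n-n_0)\theta}{\sqrt{n_0}}+\sum_k\zeta_k .$$
The $\zeta_k$ are independent standard normal variables, and
$$T=\frac1{K-1}\sum_{j\ne k}\zeta_j\zeta_k+a\sqrt{n_0}\sum_k\zeta_k\cos(\Theta-\zeta_k).$$
The first term has second moment $2K/(K-1)\le3$.

Expand the cosine, and use $\mathbb E[\zeta_1\cos\zeta_1]=0$ and $\mathbb E[\zeta_1\sin\zeta_1]=e^{-1/2}$. The second term becomes
$$a\sqrt{nK}\,\big(e^{-1/2}\sin\Theta+\xi_n\big),\qquad \mathbb E\xi_n^2=O(1/K).$$
Since $\Theta$ is normal with variance $K$, its distribution modulo $2\pi$ tends to the uniform distribution. Thus $\mathbb E\sin^2\Theta\to1/2$, and Lemma A1 with $v=2$ gives (3).

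If $K/\sqrt n\to\infty$, take $a^2=(K\sqrt n)^{-1/2}$. Then $a^2=o(n^{-1/2})$ and $Ka^2\to\infty$. It follows that $R_n\to\infty$ and that $|T|/\sqrt n\to\infty$ in probability. The variables $A-\mathbb EA$, $Q-\mathbb EQ$ and $K\cdot SE$ are all $O_P(\sqrt n)$, which proves part (ii). ∎

### Appendix A.4. Proof of Theorem 2

Define the excess loss of $g$ on fold $k$ by
$$U_k(g)=\sum_{i\in F_k}\big\{(Y_i-g(X_i))^2-\epsilon_i^2\big\}.$$
Then $\sum_kU_k(\hat f)=-G$. If $g$ is computed without fold $k$, then $\mathbb EU_k(g)=n_0\,\mathbb E\|g-f\|_2^2$.

**Part (i).** We use optimality to bound an absolute moment by a signed one, in the spirit of Peres's argument for weighted majority [13]. Fix $j\ne k$, and write
$$g_0=\hat f_{-jk},\qquad g_1=\hat f_{-j},\qquad \eta_{jk}=\|g_1-g_0\|_2,\qquad \Phi=\operatorname{pen}+\sum_{l\ne j,k}U_l .$$
The functions $g_0$, $g_1$ and $\hat f$ minimize $\Phi$, $\Phi+U_k$ and $\Phi+U_k+U_j$, respectively. Therefore
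$$
\begin{aligned}
\Phi(g_0)+U_k(\hat f)+U_j(\hat f)&\le\Phi(\hat f)+U_k(\hat f)+U_j(\hat f)\\
&\le\Phi(g_1)+U_k(g_1)+U_j(g_1)\\
&\le\Phi(g_0)+U_k(g_0)+U_j(g_1).
\end{aligned}
$$
Rearranging gives
$$V_{jk}:=U_j(g_0)-U_j(g_1)\ \le\ B_{jk}:=(U_j+U_k)(g_0)-(U_j+U_k)(\hat f).$$
Using $g_0$ in place of $g_1$ in the second line shows that $B_{jk}\ge0$. Hence $(V_{jk})_+\le B_{jk}$.

The average of $(U_j+U_k)(\hat f)$ over all pairs equals $-2G/K$. By (C2), the average of $\mathbb EB_{jk}$ is therefore at most $4d/K$. Also, $\mathbb EV_{jk}\ge-d/K$, because neither $g_0$ nor $g_1$ uses fold $j$. The identity $|x|=2x_+-x$ now yields
$$\frac1{K(K-1)}\sum_{j\ne k}\mathbb E|V_{jk}|\le\frac{9d}K. \tag{A3}$$

Next we bound $\mathbb E|V_{jk}|$ from below. Write $V_{jk}=b+2S$, where
$$S=\sum_{i\in F_j}\epsilon_i\,(g_1-g_0)(X_i)$$
and $b$ does not involve the errors in $F_j$. Integrating over those errors alone, we have
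$$\mathbb E|b+2S|\ge\max\{|b|,\ 2\mathbb E|S|-|b|\}\ge\mathbb E|S| .$$
Let $\mathbb E_j$ denote expectation given the data outside $F_j$. By (C1),
$$\mathbb E_jS^2=n_0\sigma^2\eta_{jk}^2,\qquad \mathbb E_jS^4\le\big(3n_0^2\sigma^4+n_0\kappa^4\,\mathbb E\epsilon^4\big)\eta_{jk}^4 .$$
Hölder's inequality, $\mathbb E_jS^2\le(\mathbb E_j|S|)^{2/3}(\mathbb E_jS^4)^{1/3}$, gives $\mathbb E_j|S|\ge c\sqrt{n_0}\,\eta_{jk}$. Thus $\mathbb E|V_{jk}|\ge c\sqrt{n_0}\,\mathbb E\eta_{jk}$. Since $K\sqrt{n_0}=\sqrt{nK}$, part (i) follows from (A3).

**Part (ii).** We first pass to second moments. Let $x=2e\sqrt{d/n}$. By (C2), $\mathbb E\eta_{jk}^{2q}\le(x/e)^{2q}$. Splitting according to whether $\eta_{jk}\le x$, we get
$$\mathbb E\eta_{jk}^2\le x\,\mathbb E\eta_{jk}+x^{2-2q}\,\mathbb E\eta_{jk}^{2q}\le x\,\mathbb E\eta_{jk}+x^2/n^2. \tag{A4}$$

We now use a standard covariance identity; see, for example, [7]. Let $T_{jk}$ be $T_j$ with $\hat f_{-j}$ replaced by $\hat f_{-jk}$. The variable $T_{jk}$ does not involve fold $k$, so $\mathbb E[T_{jk}T_k]=0$. Likewise, $T_{kj}$ does not involve fold $j$, so $\mathbb E[(T_j-T_{jk})T_{kj}]=0$. Consequently,
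$$\mathbb E[T_jT_k]=\mathbb E\big[(T_j-T_{jk})(T_k-T_{kj})\big]\le\tfrac12n_0\sigma^2\big(\mathbb E\eta_{jk}^2+\mathbb E\eta_{kj}^2\big).$$
Sum over all pairs, add the diagonal terms, and apply (A4) and part (i):
$$\mathbb ET^2\le\sigma^2d+CnK\Big(\sqrt{\frac dn}\,\frac d{\sqrt{nK}}+\frac d{n^3}\Big)\le C\sqrt{Kd^3}+Cd .$$
Lemma A1 gives part (ii).

**Part (iii).** Adding the optimality inequalities for $\hat f$ and $\hat f_{-k}$ gives $U_k(\hat f_{-k})\ge U_k(\hat f)$. This is the comparison with the training error used in [9]. Hence
$$Z:=\sum_kW_k-A\ge-G .$$
Since $\mathbb EZ\le d$, we obtain $\mathbb E|Z|\le3d=o(\sqrt n)$. The central limit theorem for $A$ then shows that $K(CV-\mathbb E\,CV)/\sqrt{nv}\to N(0,1)$.

The variables $(A_k-n_0\sigma^2)/\sqrt{n_0v}$ are i.i.d. over $k$. They are normalized sums from a fixed distribution with finite variance, so their squares are uniformly integrable. As $K\to\infty$, the weak law of large numbers gives $\sum_k(A_k-A/K)^2/(nv)\to1$ in probability. By (A2), $K^2SE^2/(nv)\to1$ in probability as well. Slutsky's theorem completes the proof. ∎

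## Appendix B. Proof of Theorem 3

Throughout this appendix, $\mathbf X$ is the design matrix, $\epsilon\sim N(0,I_n)$ is the error vector, $d=s\log(ep/s)=o(\sqrt n)$, and $n$ is large. We use three published facts.

**(F1)** ([14], Proposition A.3.) The least singular value of an $m\times k$ standard Gaussian matrix, with $m\ge k\ge2$, is at most $x$ with probability at most
$$\big(e\sqrt m\,x/(m-k+1)\big)^{m-k+1}.$$

**(F2)** (Sudakov minoration and Gaussian concentration; see [15].) Suppose that $z_1,\dots,z_M$ lie in the unit ball and have mutual distances at least $\delta$. Then $\max_j\langle\epsilon,z_j\rangle$ has mean at least $c\delta\sqrt{\log M}$. It falls more than $x$ below its mean with probability at most $e^{-x^2/2}$.

**(F3)** (Gallager [16], Chapter 2, with column weight 3 and row weight 36.) There is a constant $\alpha\in(0,1]$ with the following property. For every large multiple $N'$ of 36, some binary $(N'/12)\times N'$ matrix $H$ has 36 ones in each row, and every nonzero binary solution of $H\omega=0\pmod2$ has at least $\alpha N'$ ones.

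Fix this $\alpha$. By (F2), there is a universal $c_0\in(0,1]$ such that the mean in (F2) is at least $3c_0\sqrt d$ whenever $M\ge e^{d/9}$ and $\delta\ge\sqrt\alpha/2$. Put $L=c_0\sqrt d$.

### Appendix B.1. Three Lemmas

The first lemma verifies the conditions of Theorem 2.

**Lemma B1.** *Let $\mathcal G$ consist of the $s$-sparse linear functions, and let $\operatorname{pen}\ge0$ be a nonrandom function of the model size. Then (C1) holds with $\kappa=3^{1/4}$, and (C2) holds with effective dimension $C(d+\log n+\operatorname{pen}(\beta))$. Moreover, $\mathbb EG^2\le C(d+\operatorname{pen}(\beta))^2$.*

The second lemma bounds the probability of a near tie from below.

**Lemma B2.** *Let $z_1,\dots,z_M$ be fixed vectors in the unit ball of $\mathbb R^n$, with $M\ge e^{d/9}$ and mutual distances at least $\sqrt\alpha/2$. Let $S_j=\langle\epsilon,z_j\rangle-\mu_j$ with $0\le\mu_j\le L$, and let $S_{(1)}\ge S_{(2)}$ be the two largest of these scores. If $L\ge1$ and $0<t\le1/L$, then*
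$$\mathbb P\big(S_{(1)}\ge L,\ S_{(1)}-S_{(2)}\le2t\big)\ge tL/4-e^{-L^2/2}.$$

The third lemma measures the effect of a near tie. Let $D$ be $\sum_kW_k$ minus the residual sum of squares of the best subset on the full data. For two least squares residual vectors $\hat\epsilon$ and $\hat\epsilon'$, put
$$u=\hat\epsilon'-\hat\epsilon,\qquad w=\hat\epsilon'+\hat\epsilon,\qquad \gamma=\langle u,w\rangle=|\hat\epsilon'|^2-|\hat\epsilon|^2 .$$
Let $\mathcal E$ be the event that the residual $\hat\epsilon$ of a best subset and the residual $\hat\epsilon'$ of some other subset of size $s$ satisfy
$$|u|>\frac{\sqrt\alpha\,L}4,\qquad \gamma<\frac{|u|}{10\sqrt K},\qquad |w|>\sqrt n+1. \tag{B1}$$

**Lemma B3.** *For every $(\Sigma,\beta)$, best subset selection satisfies $\mathbb ED^2\ge cKd\;\mathbb P(\mathcal E)$.*

### Appendix B.2. Proof of Lemma B1

Linear functions of $X$ are centered normal variables, which gives (C1).

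Consider a training set $I$ of size $m\ge n/2$. For a set $J$ of $2s$ predictors, let $P_J$ be the projection onto the corresponding columns of $\mathbf X_I$. Let $\lambda_J$ be the least singular value of the standard Gaussian matrix $\mathbf X_{I,J}\Sigma_{JJ}^{-1/2}$. There are at most $e^{2d}$ such sets $J$. Put
$$\Xi=\max_J|P_J\epsilon_I|^2,\qquad \Lambda=\max_J\frac{\sqrt m}{2e\lambda_J}.$$

Since $\mathbb E\exp(\chi^2_{2s}/4)=2^s\le e^d$, we have $\mathbb P(\Xi>12d+4x)\le e^{-x}$. Thus $(\mathbb E\,\Xi^{k})^{1/k}\le C(d+k)$ for all $k\ge1$.

By (F1), $\mathbb P(\Lambda>x)\le e^{2d}x^{-m/2}\le x^{-m/4}$ for $x\ge2$. Thus $\mathbb E\Lambda^{4q}\le2^{4q}+1$.

Let $\nu=\hat\beta_I-\beta$, which has at most $2s$ nonzero entries. Comparing the criterion at $\hat\beta_I$ and at $\beta$ gives
$$|\mathbf X_I\nu|^2\le2\sqrt\Xi\,|\mathbf X_I\nu|+\operatorname{pen}(\beta).$$
Hence $|\mathbf X_I\nu|^2\le4\Xi+2\operatorname{pen}(\beta)$, and
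$$\|\hat f_I-f\|_2^2=\nu^\top\Sigma\nu\le\frac{4e^2\Lambda^2}{m}\big(4\Xi+2\operatorname{pen}(\beta)\big).$$
The Cauchy–Schwarz inequality gives the moment bound in (C2).

For the full sample, optimality gives $G\ge-\operatorname{pen}(\beta)$. We also have $G=2\langle\epsilon,\mathbf X\nu\rangle-|\mathbf X\nu|^2\le\Xi$. The bounds on $\mathbb E|G|$ and $\mathbb EG^2$ follow. ∎

### Appendix B.3. Proof of Lemma B2

By (F2) and the choice of $c_0$,
$$\mathbb P(S_{(1)}<L)\le\mathbb P\big(\max_j\langle\epsilon,z_j\rangle<2L\big)\le e^{-L^2/2}.$$

Let $\Omega_j\subset\mathbb R^n$ be the set on which $S_j\ge L$ and $S_j>S_l+2t$ for all $l\ne j$. Translation by $-tz_j$ changes every score by at most $t$. So $S_j$ is the unique largest score on $\Omega_j-tz_j$, and these translated sets are disjoint.

For $x\in\Omega_j$ we have $\langle x,z_j\rangle\ge L$. Since $t\le L$, the standard normal density $\varphi$ satisfies
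$$\frac{\varphi(x-tz_j)}{\varphi(x)}\ge e^{tL-t^2/2}\ge e^{tL/2}.$$
It follows that
$$\sum_j\mathbb P(\epsilon\in\Omega_j)\le e^{-tL/2}\le1-tL/4 .$$
Outside $\{S_{(1)}<L\}$ and the sets $\Omega_j$, the event in the lemma occurs. ∎

### Appendix B.4. Proof of Lemma B3

Write $\mathrm{RSS}$, $\mathrm{RSS}_k$ and $\mathrm{RSS}_{-k}$ for the residual sums of squares on all the data, on fold $k$, and outside fold $k$. On $\mathcal E$, let $\hat\beta$ and $\hat\beta'$ be the two fits in (B1). Then $D=\sum_kD_k$, where
$$D_k=W_k-\mathrm{RSS}_k(\hat\beta)=\big[\mathrm{RSS}(\hat\beta_{-k})-\mathrm{RSS}(\hat\beta)\big]+\big[\mathrm{RSS}_{-k}(\hat\beta)-\mathrm{RSS}_{-k}(\hat\beta_{-k})\big].$$
Both brackets are nonnegative, and the second is at least $\mathrm{RSS}_{-k}(\hat\beta)-\mathrm{RSS}_{-k}(\hat\beta')$. If $\Pi_k$ denotes the coordinate projection onto $F_k$, this gives
$$D_k\ge\big(\langle\Pi_ku,w\rangle-\gamma\big)_+. \tag{B2}$$

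Let $O$ be a uniformly distributed orthogonal matrix, independent of the data. The rotated data $(O\mathbf X,O\epsilon)$ have the original distribution. Rotation leaves all full-data coefficient estimates and $\gamma$ unchanged, and it sends $u,w$ to $Ou,Ow$. We apply (B2) to the rotated data and average over $O$.

Write $w=\gamma u/|u|^2+w_\perp$. By (B1), $|w_\perp|\ge\sqrt n$. Since $\gamma\ge0$,
$$\langle\Pi_kOu,Ow\rangle\ge\langle\Pi_kOu,Ow_\perp\rangle .$$
Given $Ou$, the vector $Ow_\perp$ is uniform on a sphere in $(Ou)^\perp$. The component of $\Pi_kOu$ in this hyperplane has length $|u|\sqrt{B(1-B)}$, where $B=|\Pi_kOu|^2/|u|^2$ has the $\mathrm{Beta}\big(n_0/2,(n-n_0)/2\big)$ distribution.

The length and direction of a standard normal vector are independent. Hence the positive part of a coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has mean at least $(2\pi n)^{-1/2}$. For the same reason, and because $\mathbb E\chi_k\ge\sqrt{2k/\pi}$,
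$$\mathbb E\sqrt{B(1-B)}=\frac{\mathbb E\chi_{n_0}\;\mathbb E\chi_{n-n_0}}n\ge\frac{\sqrt3}{\pi\sqrt K}.$$
Combining these bounds gives
$$\mathbb E_O\langle\Pi_kOu,Ow\rangle_+\ge\frac{\sqrt3\,|u|\,|w_\perp|}{\pi\sqrt{2\pi nK}}\ge\frac{|u|}{5\sqrt K}.$$

By (B1) and (B2), the rotated data satisfy $\mathbb E_OD\ge\sqrt K\,|u|/10\ge c\sqrt{Kd}$ on $\mathcal E$. Jensen's inequality completes the proof. ∎

### Appendix B.5. Proof of the Theorem

Lemma B1 gives (1). Together with Theorem 2, it also gives the upper bound in (4), since $\sqrt{K(\log n)^3}/n\to0$. Lemma A1 gives $R_n\ge1-o(1)$. These bounds hold along every sequence $(\Sigma_n,\beta_n)$ with the same constants, so they are uniform.

It remains to prove the lower bound in (4). If $K<d$, then $\sqrt{Kd^3}/n\le d^2/n=o(1)$. If $d<n^{1/4}$, then $\sqrt{Kd^3}/n\le n^{-1/8}$. We may therefore assume that $n^{1/4}\le d\le K$.

It suffices to find $(\Sigma,\beta)$ such that
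$$\mathbb P(\mathcal E)\ge c\sqrt{d/K}. \tag{B3}$$
Indeed, $2T=Q+G-D$, and $\mathbb E(Q+G)^2\le Cd^2=o(n)$ by (A1) and Lemma B1. Lemma B3 then gives
$$4\,\mathbb ET^2\ge\tfrac12\,\mathbb ED^2-o(n)\ge c\sqrt{Kd^3}-o(n),$$
and Lemma A1 yields the lower bound.

In both constructions we apply Lemma B2 with $t=\sqrt\alpha/(100\sqrt K)$. Then $t\le1/L$ and $tL\asymp\sqrt{d/K}\ge n^{-1/2}$. Because $d\ge n^{1/4}$, events of probability $O(e^{-cd})$ can be discarded without affecting (B3).

**Case 1: one predictor chosen from independent noise.** Let $s=1$, $\Sigma=I_p$ and $\beta=0$. Take the $z_j$ to be the normalized columns of $\mathbf X$ and their negatives, and set $\mu_j=0$. Except with probability $O(p^2e^{-n/8})$, normalized columns with different indices have inner product at most $1/2$ in absolute value. Conditionally on such a design, Lemma B2 applies.

On the event in that lemma, the two largest scores are positive. They therefore come from different columns, with signed directions $z$ and $z'$. The fitted vectors are $S_{(1)}z$ and $S_{(2)}z'$, and the first is the best fit. Thus
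$$|u|^2\ge S_{(1)}^2-S_{(1)}S_{(2)}+S_{(2)}^2\ge\tfrac14S_{(1)}^2,\qquad \gamma=S_{(1)}^2-S_{(2)}^2\le4tS_{(1)}\le8t|u| .$$
This gives the first two conditions in (B1).

Except with probability $O(e^{-cd})$, we also have $S_{(1)}\le2\sqrt d$ and $|\epsilon|^2\ge n/2$. Then $|w|\ge\sqrt{2n}-4\sqrt d>\sqrt n+1$. This proves (B3).

**Case 2: general $s$.** We construct a design in which only the subsets indexed by an error-correcting code can compete. The encoding of combinatorial constraints by sparse solutions follows Natarajan [17]. The selection of a large class with a common check value follows Graham and Sloane [18].

*Step 1: the code.* Let $\ell=\lfloor\log_2(p/s)\rfloor\ge1$ and $N=s\ell$. Then $d/3\le N\le2d$.

Divide the first $s2^\ell$ coordinates into $s$ blocks of size $2^\ell$. Label the coordinates of each block by the binary strings of length $\ell$. A word $\omega=(\omega_1,\dots,\omega_s)\in\{0,1\}^N$ defines a vector $b(\omega)\in\mathbb R^p$, with a one at position $\omega_i$ of block $i$ and zeros elsewhere. There is a linear map $\Psi:\mathbb R^p\to\mathbb R^N$ with $\Psi b(\omega)=\omega$ for all $\omega$.

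Take $H$ from (F3) with $N'=36\lceil N/36\rceil$, and keep its first $N$ columns. In integer arithmetic, $H\omega$ takes at most $37^{N'/12}\le2^{N/2}$ values. Let $h$ be the most frequent value, and put
$$\mathcal C=\{b(\omega):H\omega=h\}.$$
The size of $\mathcal C$ is at least $2^{N/2}\ge e^{d/9}$ and at most $2^N$. Distinct words with $H\omega=h$ differ in at least $\alpha N$ bits, and hence in at least $\alpha s$ blocks. Therefore
$$2\alpha s\le|b-b'|^2\le2s\qquad\text{for distinct }b,b'\in\mathcal C. \tag{B4}$$

Choose any $\beta\in\mathcal C$. Let $\Gamma_1=H\Psi$, and let $\Gamma_2$ be the $s\times p$ matrix of block sums. An $s$-sparse vector whose $s$ block sums all equal one must be of the form $b(\omega)$. Consequently,
$$\big\{b\ \ s\text{-sparse}:\ \Gamma_1(b-\beta)=0,\ \Gamma_2(b-\beta)=0\big\}=\mathcal C. \tag{B5}$$

*Step 2: the design.* For $\tau\ge1$, put
$$\Sigma_\tau=a^2I_p+\tau^2\,\Gamma_1^\top\Gamma_1+\tau^4\,\Gamma_2^\top\Gamma_2,\qquad a=\frac L{2\sqrt{sn}} .$$
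This matrix is nonsingular. Realize the design as
$$\mathbf X=a\mathbf X_0+\tau\mathbf X_1\Gamma_1+\tau^2\mathbf X_2\Gamma_2,$$
where $\mathbf X_0,\mathbf X_1,\mathbf X_2$ are independent standard Gaussian matrices with $n$ rows. Let $P$ be the projection onto the orthogonal complement of the $s$ columns of $\mathbf X_2$. For $b\in\mathcal C$, define
$$z_b=\frac{P\mathbf X_0(b-\beta)}{2\sqrt{sn}} .$$
Keep $n$ fixed and let $\tau\to\infty$. We determine the almost sure limit of the residual of each subset $J$ of size $s$.

Suppose first that $J$ is the support of some $b\in\mathcal C$. By (B5), the response minus $\mathbf Xb$ equals $\epsilon-a\mathbf X_0(b-\beta)$ for every $\tau$. Moreover, $\tau^{-2}\mathbf X_J\to\mathbf X_2$, which has full column rank. The residual of $J$ therefore converges to
$$P\epsilon-Lz_b. \tag{B6}$$

Suppose next that $J$ is not such a support. Form a matrix from $\mathbf X_1$, $\mathbf X_2$ and the columns of $\mathbf X_0$ indexed by $J\cup\operatorname{supp}\beta$. It has at most $3s+N'/12\le n$ columns, so its least singular value $\lambda$ is almost surely positive. For every $b$ supported on $J$,
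$$|\mathbf X(b-\beta)|^2\ge\lambda^2\tau^2\big(|\Gamma_1(b-\beta)|^2+|\Gamma_2(b-\beta)|^2\big).$$
As $b$ varies, the pair $\big(\Gamma_1(b-\beta),\Gamma_2(b-\beta)\big)$ ranges over an affine subspace. By (B5), this subspace misses the origin, so it lies at a positive distance from it. The residual norm of $J$ therefore tends to infinity.

*Step 3: the near tie.* For a fixed vector $x\ne0$, the ratio $|P\mathbf X_0x|^2/|x|^2$ has the $\chi^2_{n-s}$ distribution. Except with probability $O(4^Ne^{-cn})$, this ratio lies in $[n/2,2n]$ for all differences of distinct elements of $\mathcal C$. By (B4), we then have
$$\sqrt\alpha/2\le|z_b-z_{b'}|\le1\qquad\text{for distinct }b,b'\in\mathcal C .$$
Since $z_\beta=0$, all the $z_b$ lie in the unit ball.

The squared length of (B6) equals $|P\epsilon|^2-2LS_b$, where
$$S_b=\langle\epsilon,z_b\rangle-L|z_b|^2/2 .$$
Conditionally on the three Gaussian matrices, Lemma B2 applies to these scores, which are almost surely distinct. Also, $|P\epsilon|^2\ge n/2$ except with probability $O(e^{-cn})$. Hence, with probability at least $c\sqrt{d/K}$, the two shortest limiting residuals satisfy
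$$|u|\ge\frac{\sqrt\alpha\,L}2,\qquad \gamma\le4Lt\le\frac{0.08\,|u|}{\sqrt K},\qquad |w|\ge\sqrt{2n}-2L .$$

On this event, all the inequalities in (B1) hold strictly in the limit, and the limiting best subset is unique. There are only finitely many subsets, so $\mathcal E$ occurs for all sufficiently large $\tau$. Fatou's lemma gives
$$\liminf_{\tau\to\infty}\mathbb P(\mathcal E)\ge c\sqrt{d/K}.$$
For each $n$, some finite $\tau$ therefore satisfies (B3), with the constant halved. ∎
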